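\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{deft}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\H}{\mathbb{H}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\G}{\mathsf{G}}
\renewcommand{\S}{\mathsf{S}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A short proof of optimal one-way secret key generation from Gaussian sources with nested lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
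Consider an i.i.d.\ jointly Gaussian source in which Alice's observation is more strongly correlated with Bob's than with the eavesdropper's. Luzzi, Ling and Bloch showed that a protocol built on three nested lattices attains, with strong secrecy, the optimal trade-off between key rate and one-way public rate. We give a short, self-contained proof of this achievability theorem, for the same protocol and the same security criteria. One estimate on the entropy of a Gaussian reduced modulo a random lattice yields both secrecy-goodness and AWGN-goodness, for a whole chain of lattices defined by a single random vector. One identity for the rounding error then yields reliability, uniformity and secrecy. Besides elementary calculus, the proof uses only the Jensen, Pinsker and data processing inequalities.
\end{abstract}

\section{Introduction}

Two parties who hold correlated data can agree on a secret key by discussing in public, as shown by Maurer \cite{Maurer} and by Ahlswede and Csisz\'ar \cite{AC}. For Gaussian sources and one-way discussion, Watanabe and Oohama \cite{WO} determined the best key rate as a function of the public rate. Lattices were applied to information reconciliation in \cite{NN}, and to the entire protocol in \cite{LLB13}, with a loss of half a nat. Luzzi, Ling and Bloch \cite[Theorem 2]{LLB} removed this loss: dithered randomized rounding, followed by reduction along a chain of three lattices, attains the whole curve of \cite{WO}.

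We give a simpler proof of their theorem. The protocol, the source model (i.i.d.\ and jointly Gaussian, with Bob better informed than Eve) and the requirements on the key are those of \cite{LLB}. No coding theorem or lattice existence theorem is quoted in the proof. As in \cite{LLB}, the fact that no protocol can do better is the converse of \cite{WO}, which we do not reprove.

\subsubsection*{Previous approaches}
The proof in \cite{LLB} has two parts. The first produces lattices with a small $L^1$ flatness factor at volume-to-noise ratios up to $2\pi e$. It applies Construction A to the resolvability codes of \cite{HM}, which requires control of a resolvability exponent over a growing alphabet, and it takes nesting and AWGN-goodness from \cite{OE}. The second part extends two approximation results for discrete Gaussians to the $L^1$ setting, and then treats reliability, uniformity and secrecy in separate computations. Two other routes to the flatness threshold are known. The one in \cite{DDRT} combines Fourier analysis with a decomposition of the Gaussian into uniform distributions on balls. The other uses polar lattices \cite{LYL}; see \cite[Appendix A]{Tian} for nested pairs. Our argument needs none of these tools.

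\subsubsection*{Good lattices from one entropy estimate}
The entropy of a Gaussian reduced modulo a lattice, studied by Forney, Trott and Chung \cite{FTC}, is at most the log-volume of the lattice and at most the entropy of the Gaussian. If the first bound is nearly tight, the lattice is good for secrecy. If the second is, the lattice is good for coding in the sense of Poltyrev \cite{Poltyrev}. We show by a single first-moment computation that the smaller of the two bounds is nearly tight for a random lattice. We average over the lattices that Davenport and Rogers \cite{DR} used to prove the Minkowski--Hlawka theorem. Doubling their one random basis vector gives a sublattice of the same kind, so nesting is automatic. Moving an ensemble average inside a logarithm, and then bounding the logarithm by a small power, is a standard technique in channel resolvability \cite{Hayashi,HK,HM}. Jensen's inequality has also been combined with a lattice mean value formula in covering problems \cite{ORW}.

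\subsubsection*{Randomized rounding as additive noise}
Instead of the distribution of Alice's lattice point, we compute the distribution of her rounding error. The error is independent of the source, and its distance from a Gaussian equals the $L^1$ flatness factor. This identity is not new. It is the uniform-dither form of the sampling lemma of Campello, Dadush and Ling \cite[Lemma 2 and Remark 1]{CDL}, and Tian \cite[Eq.~(5.5)]{Tian} uses an equivalent identity for lossy compression. We combine it with the observation that the dither, the public message and the key together parametrize one point of a torus. Given Eve's observation this point is nearly uniform, which proves uniformity and secrecy at once.

\subsubsection*{Organization}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:good} states the existence result for lattices. Section \ref{sec:skg} describes the model and the protocol, and proves the main theorem. Section \ref{sec:concl} concludes. The existence result is proved in the Appendix.

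\section{Preliminaries on lattices and flatness factors}\label{sec:prelim}

\paragraph*{Notation}
Logarithms are natural, and $\mathcal{U}_A$ is the uniform distribution on $A$. We write $\D(p\|q)$ for the Kullback--Leibler (KL) divergence and $\V(p,q)=\int|p-q|$ for the variational distance. Thus the probabilities of an event under $p$ and $q$ differ by at most $\frac12\V(p,q)$, and Pinsker's inequality reads $\V(p,q)\le\sqrt{2\D(p\|q)}$. Neither $\V$ nor $\D$ increases when the same channel is applied to both arguments (data processing).

Let $\Lambda\subset\R^n$ be a lattice of full rank. A \emph{fundamental region} $\mathcal{R}(\Lambda)$ is a measurable set containing exactly one point of each coset $\mb{x}+\Lambda$. This point is denoted by $\mb{x}\bmod\mathcal{R}(\Lambda)$. Every fundamental region can be identified with the torus $\R^n/\Lambda$, whose volume is $V(\Lambda)$. The \emph{Voronoi region} $\mathcal{V}(\Lambda)$ is a fundamental region that contains a shortest point of each coset. The quantizer $Q_\Lambda(\mb{x})=\mb{x}-(\mb{x}\bmod\mathcal{V}(\Lambda))$ vanishes on $\mathcal{V}(\Lambda)$ and satisfies
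\begin{equation}\label{eq:shift}
Q_\Lambda(\mb{x}+\lambda)=Q_\Lambda(\mb{x})+\lambda,\qquad\lambda\in\Lambda.
\end{equation}

Let $\N_\sigma\sim\mathcal{N}(0,\sigma^2I_n)$. We denote its density by $f_\sigma$ and its differential entropy by
\[
h(\sigma)=-\E\log f_\sigma(\N_\sigma)=\frac n2\log(2\pi e\sigma^2).
\]
The image of $\N_\sigma$ in $\R^n/\Lambda$ has the density
\[
f_{\sigma,\Lambda}(\mb{x})=\sum_{\lambda\in\Lambda}f_\sigma(\mb{x}+\lambda),
\]
which is continuous, positive, even and $\Lambda$-periodic. For every bounded measurable $\Lambda$-periodic function $g$,
\begin{equation}\label{eq:fold}
\int_{\R^n}f_\sigma(\mb{x})g(\mb{x})\,d\mb{x}=\int_{\mathcal{R}(\Lambda)}f_{\sigma,\Lambda}(\mb{x})g(\mb{x})\,d\mb{x}.
\end{equation}

\begin{deft}
The \emph{$L^1$ and KL flatness factors} \cite{LLB} and the \emph{error probability} of $\Lambda$ are
\[
\epsilon^1_\Lambda(\sigma)=\V(f_{\sigma,\Lambda},\mathcal{U}_{\R^n/\Lambda}),\qquad
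\epsilon^{\KL}_\Lambda(\sigma)=\D(f_{\sigma,\Lambda}\|\mathcal{U}_{\R^n/\Lambda}),\qquad
P_\Lambda(\sigma)=\mathbb{P}\{\N_\sigma\notin\mathcal{V}(\Lambda)\}.
\]
\end{deft}

\begin{rem}\label{rem:mono}
The flatness factors are nonincreasing in $\sigma$ by data processing, since adding independent Gaussian noise on the torus preserves the uniform distribution. The error probability is nondecreasing in $\sigma$, since $\mathcal{V}(\Lambda)$ is, up to a null set, a convex set containing the origin.
\end{rem}

\section{A chain of lattices good for secrecy and for coding}\label{sec:good}

The volume-to-noise ratio $\gamma_\Lambda(\sigma)=V(\Lambda)^{2/n}/\sigma^2$ equals $2\pi e$ exactly when $\log V(\Lambda)=h(\sigma)$. The next theorem provides nested lattices that behave well on both sides of this threshold.

\begin{theorem}\label{thm:chain}
Let $n\ge2$, $0<\delta\le\frac12$ and $\varepsilon=4n\,\delta^{-1/2}e^{-n\delta^2/4}$. There are lattices
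\[
L_{-n^2}\supset\dots\supset L_0\supset\dots\supset L_{n^2}\quad\text{in }\R^n,\qquad V(L_j)=2^j,
\]
such that for every member $\Lambda$ of this chain and every $\sigma>0$:
\begin{enumerate}
\item[(i)] if $\log V(\Lambda)\le h(\sigma)-n\delta$, then $\epsilon^{\KL}_\Lambda(\sigma)\le\varepsilon^2/2$ and $\epsilon^1_\Lambda(\sigma)\le\varepsilon$;
\item[(ii)] if $\log V(\Lambda)\ge h(\sigma)+n\delta$, then $P_\Lambda(\sigma)\le\varepsilon$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix, and its idea is as follows. For a random lattice of volume $V$, the mean of $f_{\sigma,\Lambda}(\mb{x})$ is at most $f_\sigma(\mb{x})+1/V$, up to a negligible term. By Jensen's inequality, the mean entropy of $f_{\sigma,\Lambda}$ is then essentially at least $-\E\log(f_\sigma(\N_\sigma)+1/V)$. This is close to $\log V$ in case (i) and to $h(\sigma)$ in case (ii).

\begin{rem}
Take $\delta=n^{-1/4}$ and any one member of the chain in each dimension. At every fixed volume-to-noise ratio below $2\pi e$, both flatness factors vanish faster than any power of $n$. At every fixed ratio above $2\pi e$, so does the error probability. The sequence is therefore $L^1$ secrecy-good, KL secrecy-good and AWGN-good. In particular, we recover \cite[Theorem 1 and Proposition 3]{LLB}.
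\end{rem}

\section{Secret key generation}\label{sec:skg}

\subsection{System model}

Alice, Bob and Eve observe $\X^n$, $\Y^n$ and $\Z^n$, consisting of $n$ independent copies of a centered jointly Gaussian triple. With $\hat\Y^n=\E[\X^n|\Y^n]$ and $\hat\Z^n=\E[\X^n|\Z^n]$, we have
\begin{equation}\label{eq:model}
\X^n=\hat\Y^n+\W_1^n=\hat\Z^n+\W_2^n,\qquad \W_i^n\sim\mathcal{N}(0,\sigma_i^2I_n),
\end{equation}
where $\W_1^n$ is independent of $\Y^n$ and $\W_2^n$ is independent of $\Z^n$. As in \cite{LLB}, we assume $0<\sigma_1<\sigma_2$. No Markov condition is imposed.

Alice forms a key $\K\in\mathcal{K}$ and sends one public message $\S\in\mathcal{S}$, after which Bob forms an estimate $\hat\K$. The pair $(R_P,R_K)$ is \emph{achievable} if some sequence of protocols satisfies $\limsup\frac1n\log|\mathcal{S}|\le R_P$, $\liminf\frac1n\log|\mathcal{K}|\ge R_K$, and
\begin{align*}
\mathbb{P}\{\K\ne\hat\K\}&\to0&&\text{(reliability)},\\
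\log|\mathcal{K}|-\H(\K)&\to0&&\text{(uniformity)},\\
\I(\K;\S,\Z^n)&\to0&&\text{(strong secrecy)}.
\end{align*}
By \cite{WO}, in the form given in \cite[Appendix E]{LLB}, every achievable pair satisfies
\begin{equation}\label{eq:curve}
R_K\le\bar R_K(R_P)=\frac12\log\Big(e^{-2R_P}+\frac{\sigma_2^2}{\sigma_1^2}\big(1-e^{-2R_P}\big)\Big).
\end{equation}
This converse only identifies the target and is not used below. As $R_P\to\infty$, the bound increases to the secret key capacity $C_s=\frac12\log(\sigma_2^2/\sigma_1^2)$.

\subsection{The protocol of Luzzi, Ling and Bloch}

The protocol is specified by lattices $\Lambda_3\subset\Lambda_2\subset\Lambda_1$, arbitrary fundamental regions $\mathcal{R}(\Lambda_1)$ and $\mathcal{R}(\Lambda_3)$, and a parameter $\sigma_Q>0$. We put $\tilde\sigma_i^2=\sigma_i^2+\sigma_Q^2$ for $i=1,2$. The alphabets are $\mathcal{S}=\Lambda_1\cap\mathcal{V}(\Lambda_2)$ and $\mathcal{K}=\Lambda_2\cap\mathcal{R}(\Lambda_3)$, of sizes $V(\Lambda_2)/V(\Lambda_1)$ and $V(\Lambda_3)/V(\Lambda_2)$. A dither $\U$, uniform on $\mathcal{R}(\Lambda_1)$ and independent of the source, is known to all three parties.

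\begin{itemize}
\item Using private randomness, Alice applies randomized rounding \cite{Peikert} to $\X^n+\U$. That is, she draws $\X_Q\in\Lambda_1$ according to
\begin{equation}\label{eq:round}
\mathbb{P}\{\X_Q=\lambda\mid\X^n=\mb{x},\U=\mb{u}\}=\frac{f_{\sigma_Q}(\lambda-\mb{u}-\mb{x})}{f_{\sigma_Q,\Lambda_1}(\mb{u}+\mb{x})}.
\end{equation}
Her message and her key are
\[
\S=\X_Q\bmod\mathcal{V}(\Lambda_2),\qquad \K=Q_{\Lambda_2}(\X_Q)\bmod\mathcal{R}(\Lambda_3).
\]
\item Bob computes
\[
\hat\X_Q=\S+Q_{\Lambda_2}(\hat\Y^n+\U-\S),\qquad\hat\K=Q_{\Lambda_2}(\hat\X_Q)\bmod\mathcal{R}(\Lambda_3).
\]
\end{itemize}

The following is \cite[Theorem 2]{LLB}, with a speed of convergence. Its proof occupies the rest of this section.

\begin{theorem}\label{thm:main}
Consider the source (\ref{eq:model}) with $0<\sigma_1<\sigma_2$. Let $R_P>0$ and $\sigma_Q^2=\sigma_1^2/(e^{2R_P}-1)$. There is a sequence of nested lattices $\Lambda_3^{(n)}\subset\Lambda_2^{(n)}\subset\Lambda_1^{(n)}$ for which the protocol satisfies
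\[
\frac1n\log|\mathcal{S}|\to R_P,\qquad\frac1n\log|\mathcal{K}|\to\bar R_K(R_P),
\]
and each of the quantities
\[
\mathbb{P}\{\K\ne\hat\K\},\qquad\log|\mathcal{K}|-\H(\K),\qquad\I(\K;\U,\S,\Z^n)
\]
is at most $e^{-\Omega(\sqrt n)}$. Consequently the protocol achieves every key rate below $C_s$. Moreover, for all sources and all $R_P$, the three lattices can be selected from one chain that depends only on $n$.
\end{theorem}

The selected triple must depend on $R_P$, here as in \cite{LLB}, because its indices determine both rates.

\subsection{The rounding error}

\begin{lem}[cf.\ \cite{CDL,Tian}]\label{lem:round}
The error $\T=\X_Q-\U-\X^n$ is independent of $(\X^n,\Y^n,\Z^n)$, and $\V(p_\T,f_{\sigma_Q})=\epsilon^1_{\Lambda_1}(\sigma_Q)$.
\end{lem}

\begin{IEEEproof}
Condition on the source, with $\X^n=\mb{x}$. Each $\mb{t}\in\R^n$ can be written uniquely as $\lambda-\mb{u}-\mb{x}$ with $\lambda\in\Lambda_1$ and $\mb{u}\in\mathcal{R}(\Lambda_1)$. The denominator in (\ref{eq:round}) then equals $f_{\sigma_Q,\Lambda_1}(\mb{t})$, by evenness and periodicity. Since $\U$ has density $1/V(\Lambda_1)$, the conditional density of $\T$ is
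\[
p_\T(\mb{t})=\frac{f_{\sigma_Q}(\mb{t})}{V(\Lambda_1)f_{\sigma_Q,\Lambda_1}(\mb{t})},
\]
which does not depend on the source. By (\ref{eq:fold}),
\[
\V(p_\T,f_{\sigma_Q})=\int_{\R^n}f_{\sigma_Q}\Big|\frac1{V(\Lambda_1)f_{\sigma_Q,\Lambda_1}}-1\Big|
=\int_{\mathcal{R}(\Lambda_1)}\Big|\frac1{V(\Lambda_1)}-f_{\sigma_Q,\Lambda_1}\Big|,
\]
and the last integral is $\epsilon^1_{\Lambda_1}(\sigma_Q)$.
\end{IEEEproof}

Each $\W_i^n$ is a function of the source, and hence independent of $\T$. Data processing therefore gives
\begin{equation}\label{eq:noise}
\V(p_{\W_i^n+\T},f_{\tilde\sigma_i})\le\epsilon^1_{\Lambda_1}(\sigma_Q),\qquad i=1,2.
\end{equation}

\subsection{Reliability}

Since $\S=\X_Q-Q_{\Lambda_2}(\X_Q)$, we have $\hat\Y^n+\U-\S=Q_{\Lambda_2}(\X_Q)-(\W_1^n+\T)$. By (\ref{eq:shift}),
\[
\hat\X_Q=\X_Q+Q_{\Lambda_2}(-\W_1^n-\T).
\]
The keys thus agree whenever $-\W_1^n-\T\in\mathcal{V}(\Lambda_2)$. By (\ref{eq:noise}) and the symmetry of the Gaussian,
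\begin{equation}\label{eq:rel}
\mathbb{P}\{\K\ne\hat\K\}\le P_{\Lambda_2}(\tilde\sigma_1)+\tfrac12\epsilon^1_{\Lambda_1}(\sigma_Q).
\end{equation}

\subsection{Uniformity and strong secrecy}

We bound both quantities through their sum, the security index of \cite{CN}:
\begin{equation}\label{eq:index}
\big(\log|\mathcal{K}|-\H(\K)\big)+\I(\K;\U,\S,\Z^n)=\log|\mathcal{K}|-\H(\K|\U,\S,\Z^n)=\E\,\D(p_{\K|\U\S\Z^n}\|\mathcal{U}_{\mathcal{K}}).
\end{equation}

The sums $s+k$, for $(s,k)\in\mathcal{S}\times\mathcal{K}$, represent each coset in $\Lambda_1/\Lambda_3$ exactly once, and $-\mathcal{R}(\Lambda_1)$ is a fundamental region of $\Lambda_1$. Hence
\[
\Phi:\mathcal{R}(\Lambda_1)\times\mathcal{S}\times\mathcal{K}\to\R^n/\Lambda_3,\qquad\Phi(\mb{u},s,k)=s+k-\mb{u}+\Lambda_3,
\]
is a bijection. It preserves volume for each fixed $(s,k)$, so it carries the uniform distribution to the uniform distribution. As $\S+\K\in\X_Q+\Lambda_3$,
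\[
\Phi(\U,\S,\K)=\X_Q-\U+\Lambda_3=\hat\Z^n+(\W_2^n+\T)+\Lambda_3.
\]

By Lemma \ref{lem:round}, the vectors $\Z^n$, $\W_2^n$ and $\T$ are mutually independent. Given $\Z^n=\mb{z}$, the point $\Phi(\U,\S,\K)$ is therefore a fixed translate of $\W_2^n+\T$ on the torus. By (\ref{eq:noise}) and the triangle inequality, its distribution is within
\[
\beta=\epsilon^1_{\Lambda_1}(\sigma_Q)+\epsilon^1_{\Lambda_3}(\tilde\sigma_2)
\]
of uniform in variational distance. Applying $\Phi^{-1}$, we see that $p_{\U\S\K|\Z^n=\mb{z}}$ is within $\beta$ of uniform. The same then holds for its marginal $p_{\U\S|\Z^n=\mb{z}}$, and hence for $p_{\U\S|\Z^n=\mb{z}}\times\mathcal{U}_{\mathcal{K}}$. It follows that
\begin{equation}\label{eq:tv}
\E\,\V(p_{\K|\U\S\Z^n},\mathcal{U}_{\mathcal{K}})=\E\,\V(p_{\U\S\K|\Z^n},\,p_{\U\S|\Z^n}\times\mathcal{U}_{\mathcal{K}})\le2\beta.
\end{equation}

To pass to divergence, let $M=|\mathcal{K}|$. The function $t\log t$ is nonpositive on $[0,1]$ and has slope at most $1+\log M$ on $[1,M]$. So $t\log t\le(1+\log M)\max\{t-1,0\}$ on $[0,M]$. For any distribution $p$ on $\mathcal{K}$, setting $t=Mp(k)$ and averaging over $k$ gives
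\[
\D(p\|\mathcal{U}_{\mathcal{K}})\le\tfrac12(1+\log M)\,\V(p,\mathcal{U}_{\mathcal{K}}).
\]
With (\ref{eq:index}) and (\ref{eq:tv}), we obtain
\begin{equation}\label{eq:sec}
\big(\log|\mathcal{K}|-\H(\K)\big)+\I(\K;\U,\S,\Z^n)\le(1+\log|\mathcal{K}|)\big(\epsilon^1_{\Lambda_1}(\sigma_Q)+\epsilon^1_{\Lambda_3}(\tilde\sigma_2)\big).
\end{equation}

\subsection{Achievable rates and optimal trade-off}

The choice $\sigma_Q^2=\sigma_1^2/(e^{2R_P}-1)$ gives $\tilde\sigma_1^2=e^{2R_P}\sigma_Q^2$, and therefore
\[
h(\tilde\sigma_1)-h(\sigma_Q)=nR_P,\qquad h(\tilde\sigma_2)-h(\tilde\sigma_1)=n\bar R_K(R_P)>0.
\]
For $n\ge16$, take the chain of Theorem \ref{thm:chain} with $\delta=n^{-1/4}$, so that $\varepsilon=4n^{9/8}e^{-\sqrt n/4}$. This chain depends only on $n$. Define
\[
j_1=\Big\lfloor\frac{h(\sigma_Q)-n\delta}{\log2}\Big\rfloor,\qquad
j_2=\Big\lceil\frac{h(\tilde\sigma_1)+n\delta}{\log2}\Big\rceil,\qquad
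j_3=\Big\lfloor\frac{h(\tilde\sigma_2)-n\delta}{\log2}\Big\rfloor.
\]
These integers are $O(n)$, and for large $n$ they satisfy $-n^2\le j_1<j_2<j_3\le n^2$. With $\Lambda_i=L_{j_i}$, the rates are
\[
\frac1n\log|\mathcal{S}|=R_P+2\delta+O(1/n),\qquad\frac1n\log|\mathcal{K}|=\bar R_K(R_P)-2\delta+O(1/n),
\]
which have the required limits. By Theorem \ref{thm:chain}, each of $\epsilon^1_{\Lambda_1}(\sigma_Q)$, $P_{\Lambda_2}(\tilde\sigma_1)$ and $\epsilon^1_{\Lambda_3}(\tilde\sigma_2)$ is at most $\varepsilon$. The right sides of (\ref{eq:rel}) and (\ref{eq:sec}) are thus $O(n\varepsilon)=e^{-\Omega(\sqrt n)}$, and both terms on the left of (\ref{eq:sec}) are nonnegative. Finally, any $R_K<C_s$ is less than $\bar R_K(R_P)$ once $R_P$ is large enough. This proves Theorem \ref{thm:main}.\hfill\IEEEQED

\begin{rem}
If $\delta$ is instead fixed, with $0<2\delta<\min\{1,\bar R_K(R_P)\}$, the same argument achieves the pair $(R_P+2\delta,\bar R_K(R_P)-2\delta)$ with all three quantities exponentially small in $n$.
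\end{rem}

\section{Conclusions and perspectives}\label{sec:concl}

The theorem of Luzzi, Ling and Bloch follows from the bounds (\ref{eq:rel}) and (\ref{eq:sec}), which hold for any three nested lattices, and from one average over a torus. Like the original proof, ours is an existence argument and gives no efficient algorithm for rounding or decoding. For a structured family of nested lattices, the two bounds reduce the analysis of the protocol to two flatness factors and one error probability.

\appendix[Proof of Theorem \ref{thm:chain}]

\subsection{The entropy of the folded Gaussian}

By (\ref{eq:fold}), the differential entropy of $f_{\sigma,\Lambda}$ on the torus is $h_\Lambda(\sigma)=-\E\log f_{\sigma,\Lambda}(\N_\sigma)$.

\begin{lem}\label{lem:entropy}
For every lattice $\Lambda$ and every $\sigma>0$,
\[
\log V(\Lambda)-h_\Lambda(\sigma)=\epsilon^{\KL}_\Lambda(\sigma),\qquad h(\sigma)-h_\Lambda(\sigma)\ge P_\Lambda(\sigma)\log2.
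\]
\end{lem}

\begin{IEEEproof}
The equality is the definition of the divergence from the density $1/V(\Lambda)$. For the inequality, write
\[
h(\sigma)-h_\Lambda(\sigma)=\E\log\frac{f_{\sigma,\Lambda}(\N_\sigma)}{f_\sigma(\N_\sigma)}.
\]
The ratio is always at least $1$. It is at least $2$ when $\N_\sigma\notin\mathcal{V}(\Lambda)$, since the coset of $\N_\sigma$ then contains another point of no greater norm.
\end{IEEEproof}

In particular, the \emph{entropy defect}
\[
\Delta_\Lambda(\sigma)=\min\{\log V(\Lambda),h(\sigma)\}-h_\Lambda(\sigma)
\]
is nonnegative. Both parts of Theorem \ref{thm:chain} will follow from making it small.

\subsection{Averaging over one basis vector}

For $a,V>0$ and $\theta\in\R^{n-1}/\mathbb{Z}^{n-1}$, consider as in \cite{DR} the lattice
\[
\Lambda(a,V,\theta)=\big\{\big(a(\mb{m}+k\theta),\,kb\big):\ \mb{m}\in\mathbb{Z}^{n-1},\ k\in\mathbb{Z}\big\},\qquad b=Va^{1-n}.
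\]
Its volume is $V$, and its points with even $k$ form the sublattice $\Lambda(a,2V,2\theta)$. If $\theta$ is uniform on $\R^{n-1}/\mathbb{Z}^{n-1}$, then so is $k\theta$ for every integer $k\ne0$.

\begin{lem}\label{lem:avg}
Fix $n\ge2$, $\sigma>0$ and $V$ with $\log V=h(\sigma)+nt$, where $0<|t|\le\frac12$. Let $\Lambda=\Lambda(a,V,\theta)$ with $\theta$ uniform. Then
\[
\limsup_{a\to\infty}\ \E_\theta\,\Delta_\Lambda(\sigma)\le\frac1{|t|}e^{-nt^2/2}.
\]
\end{lem}

\begin{IEEEproof}
We first average $f_{\sigma,\Lambda}(\mb{x})$. Let $\phi$ be the density of $\mathcal{N}(0,\sigma^2)$ on $\R$. For a fixed $k\ne0$, summing over $\mb{m}$ and averaging over $k\theta$ integrates out the first $n-1$ coordinates, and leaves $a^{1-n}\phi(x_n+kb)$. Moreover,
\[
\sum_{k\in\mathbb{Z}}\phi(x_n+kb)\le\frac1b+\phi(0).
\]
To see this, note that the interval $\{\phi>y\}$, of length $\ell(y)$ say, contains at most $\ell(y)/b+1$ of the points $x_n+kb$, and integrate over $0<y<\phi(0)$. Adding the terms with $k=0$, we get
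\begin{equation}\label{eq:mean}
\E_\theta f_{\sigma,\Lambda}(\mb{x})\le f_\sigma(\mb{x})+\frac1V+r_a(\mb{x}),\qquad
r_a(\mb{x})=a^{1-n}\phi(0)+\sum_{\mb{m}\ne0}f_\sigma\big(\mb{x}+(a\mb{m},0)\big).
\end{equation}
The remainder is negligible: since $f_\sigma*f_\sigma=f_{\sqrt2\sigma}$,
\[
\E\,r_a(\N_\sigma)=a^{1-n}\phi(0)+\sum_{\mb{m}\ne0}f_{\sqrt2\sigma}\big((a\mb{m},0)\big)\longrightarrow0\qquad(a\to\infty).
\]

Next we apply Jensen's inequality to the average over $\theta$. The two averages may be exchanged, because $\log f_{\sigma,\Lambda}(\N_\sigma)$ is bounded below by the integrable variable $\log f_\sigma(\N_\sigma)$. Using (\ref{eq:mean}) and $\log(A+r)\le\log A+r/A$,
\[
-\E_\theta\,h_\Lambda(\sigma)\le\E\log\E_\theta f_{\sigma,\Lambda}(\N_\sigma)\le\E\log\Big(f_\sigma(\N_\sigma)+\frac1V\Big)+V\,\E\,r_a(\N_\sigma).
\]
Now add $\min\{\log V,h(\sigma)\}$, which is $\log V$ if $t<0$ and $-\E\log f_\sigma(\N_\sigma)$ if $t>0$. With $\G=Vf_\sigma(\N_\sigma)$, this gives
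\[
\limsup_{a\to\infty}\ \E_\theta\,\Delta_\Lambda(\sigma)\le
\begin{cases}
\E\log(1+\G),&t<0,\\
\E\log(1+\G^{-1}),&t>0.
\end{cases}
\]
For $y\ge0$ and $0<\rho\le1$ we have $\rho\log(1+y)\le\log(1+y^\rho)\le y^\rho$. With $\rho=|t|$, both cases are therefore bounded by $\E[\G^{-t}]/|t|$. Finally, $\log\G=nt+\frac n2-\|\N_\sigma\|^2/(2\sigma^2)$, so a Gaussian integral gives
\[
\E[\G^{-t}]=e^{-nt^2-nt/2}(1-t)^{-n/2}\le e^{-nt^2/2},
\]
where we used $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$.
\end{IEEEproof}

\subsection{Choice of the chain}

\begin{IEEEproof}[Proof of Theorem \ref{thm:chain}]
Let $\theta$ be uniform, and put
\[
L_j=\Lambda\big(a,2^j,2^{j+n^2}\theta\big),\qquad|j|\le n^2.
\]
These lattices are nested, and each is distributed as in Lemma \ref{lem:avg}. Define $\sigma_j^\pm$ by $h(\sigma_j^\pm)=\log V(L_j)\pm n\delta$. Apply Lemma \ref{lem:avg} with $t=\mp\delta$ to each of the $4n^2+2$ pairs $(L_j,\sigma_j^\pm)$. Since $4n^2+2<8n^2$, for large enough $a$ we have
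\[
\E_\theta\sum_{|j|\le n^2}\big(\Delta_{L_j}(\sigma_j^+)+\Delta_{L_j}(\sigma_j^-)\big)\le\frac{8n^2}{\delta}e^{-n\delta^2/2}=\frac{\varepsilon^2}2.
\]
Fix such an $a$, and a value of $\theta$ for which the sum is at most its mean. The terms are nonnegative, so each is at most $\varepsilon^2/2$. By Lemma \ref{lem:entropy},
\[
\epsilon^{\KL}_{L_j}(\sigma_j^+)\le\frac{\varepsilon^2}2,\qquad
P_{L_j}(\sigma_j^-)\le\min\Big\{1,\frac{\varepsilon^2}{2\log2}\Big\}\le\varepsilon.
\]
For $\Lambda=L_j$, the hypothesis of (i) says that $\sigma\ge\sigma_j^+$, and that of (ii) says that $\sigma\le\sigma_j^-$. Remark \ref{rem:mono} and Pinsker's inequality complete the proof.
\end{IEEEproof}

\end{document}
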